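# EXACT GLOBAL CONVERGENCE THRESHOLDS FOR UNSYMMETRIC SOR AND OTHER STATIONARY ITERATIONS ON DIAGONALLY DOMINANT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear systems of arbitrary dimension whose Jacobian is everywhere diagonally dominant with ratio $\nu<1$, with diagonal bounded away from zero. For all real parameters with $|(1-\sigma)(1-\omega)|<1$ we find a threshold $\Gamma$, the spectral radius of an optimal transport operator. If $\nu\Gamma<1$, the nonlinear unsymmetric SOR method converges globally for every such system. If $\nu\Gamma>1$, both this method and its one-step Newton version cycle on some such system. The same dichotomy holds for explicit stationary multistep methods with geometrically decaying weights. We determine when $\Gamma$ equals the constant of the linear theory, and express it through a $q$-series on an open set of parameters. For every $\nu\in(0,1)$, the area of global convergence cannot be described by finitely many polynomial inequalities.

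*AMS Mathematics Subject Classification:* 65H10, 47H10.

*Key words and phrases:* Nonlinear relaxation, global convergence, convergence area, optimal transport.

## 1. Introduction

Let $F=(f_1,\dots,f_n):\mathbb R^n\to\mathbb R^n$, and consider the system $F(x)=0$. For $0<\nu<1$, let $\mathcal D(\nu)$ be the class of all $C^1$ mappings, in all dimensions, such that

$$\inf_x|\partial_if_i(x)|>0,\qquad \sum_{j\ne i}|\partial_jf_i(x)|\le\nu|\partial_if_i(x)|\quad\text{for all }x,i .$$

The equation $f_i=0$ then has a unique solution $x_i=g_i(x)$. The function $g_i$ does not depend on $x_i$ and is $\nu$-Lipschitz in the maximum norm $\|\cdot\|$. We call any $G=(g_1,\dots,g_n)$ with these two properties *$\nu$-admissible*. Its unique fixed point $x^*$ is the solution of the system.

For real $\sigma,\omega\neq0$, the nonlinear unsymmetric SOR (USSOR) method consists of two sweeps:

$$y_i^k=(1-\sigma)x_i^k+\sigma g_i(y_1^k,\dots,y_{i-1}^k,x_{i+1}^k,\dots,x_n^k),\quad i=1,\dots,n,\tag{1}$$

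$$x_i^{k+1}=(1-\omega)y_i^k+\omega g_i(y_1^k,\dots,y_{i-1}^k,x_{i+1}^{k+1},\dots,x_n^{k+1}),\quad i=n,\dots,1.\tag{2}$$

Replacing each scalar solve by one Newton step gives the USSOR–Newton method. The two methods coincide when every $f_i$ is affine in $x_i$. The *area of global convergence* $\mathcal G(\nu)$ is the set of pairs $(\sigma,\omega)$ for which (1)–(2) converges to $x^*$ for every $F\in\mathcal D(\nu)$ and every $x^0$.

For linear systems, Neumaier and Varga [10] found the exact range of symmetric SOR on H-matrices. Convergence and divergence areas of USSOR are given in [5], [6], [12]. Nonlinear diagonal dominance was studied by Moré [9]. Cvetković and Krejić [3] gave sufficient conditions for local convergence of USSOR–Newton, and for global convergence of a modification on almost linear systems. Their global condition multiplies Lipschitz constants of the two sweeps, so it cannot use cancellation between sweeps.

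Our main result, Theorem 2, accounts for all such cancellation. It gives the exact threshold in $\nu$ for a large family of stationary iterations, including USSOR with arbitrary parameters. Only the threshold value itself is left undecided. Theorems 3–5 describe the resulting area. The convergence statement applies to USSOR–Newton when each $f_i$ is affine in $x_i$. The cycling examples have this property, but their coupling is nonlinear and their dimension may be large.

Transport recursions for distances between iterates, with sharpness proved in the maximum norm, were used by Bravo and Cominetti [2] and Bravo, Champion and Cominetti [1] for iterations with nonnegative weights. Here the weights have both signs, the unknowns are updated successively, and failure is realized by a cycle in finite dimension. Cycles obtained by interpolation appear in optimization in [4]. Our boundedness proof uses the continuation argument of Megretski and Rantzer [8].

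## 2. Local convergence

Throughout,

$$a=1-\sigma,\quad b=1-\omega,\quad c=ab,\quad \tau=1-c=\sigma+a\omega=\omega+b\sigma .$$

For $G=0$ we have $x^{k+1}=cx^k$. Thus $|c|<1$ is necessary for convergence, and we assume it from now on. Put

$$\Lambda=\max\Big\{1,\frac{|\omega-b\sigma|}{1+c},\frac{|\sigma-a\omega|}{1+c}\Big\}=\max\Big\{1,\frac{|\sigma\omega|+|\sigma-\omega|}{1+c}\Big\}.$$

If $c\le0$, one of the products $\omega\cdot b\sigma$ and $\sigma\cdot a\omega$ is nonpositive. Hence

$$\tau\le\max\{|\omega-b\sigma|,|\sigma-a\omega|\}\qquad(c\le0).\tag{3}$$

The next statement serves only for comparison. For $\sigma=\omega$ its condition is that of [10].

**Theorem 1.** *Let $F\in\mathcal D(\nu)$ and $\nu\Lambda<1$. Then linear USSOR converges for every matrix $F'(x)$, and $x^*$ is a point of attraction of (1)–(2).*

*Proof.* Scale the rows of $F'(x)$ to obtain $E-L-U$, where $E$ is the identity and $L,U$ are strictly lower and upper triangular. Let $\xi$ be an eigenvector of the iteration matrix, with eigenvalue $\lambda$ and half iterate $\eta$. Then

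$$(\lambda-c)\xi=\tau L\eta+(b\sigma+\lambda\omega)U\xi,\qquad(\lambda-c)\eta=(a\omega+\lambda\sigma)L\eta+\lambda\tau U\xi .$$

After division by $\lambda-c$, the four coefficients are real fractional linear functions of $\lambda$. On $|\lambda|\ge1$ their moduli are largest at $\pm1$, where by (3) they are at most $\Lambda$. So $|\lambda|\ge1$ would give $\max(\|\xi\|,\|\eta\|)\le\nu\Lambda\max(\|\xi\|,\|\eta\|)$, which is impossible. Ostrowski's theorem [11] gives the last assertion. □

## 3. Global convergence

A *scheme* of period $p$ is a pair of real matrices $K^-,K^+$, indexed by $\mathbb Z\times\mathbb Z$, such that

$$K^\pm(t,j)=0\ \ (j>t),\qquad K^\pm(t+p,j+p)=K^\pm(t,j),\qquad\sum_jK^\pm(t,j)=1,$$

and, for some $\theta\in(0,1)$,

$$\ell:=\max_{t,\pm}\sum_j|K^\pm(t,j)|\,\theta^{j-t}<\infty .$$

For a sequence $h(t)\in\mathbb R^n$ define

$$z_j^{t,i}=\begin{cases}(K^-h_j)(t),&j<i,\\ (K^+h_j)(t),&j>i,\end{cases}\qquad(\mathcal Nh)_i(t)=g_i(z^{t,i}).$$

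A *run* is a sequence that is bounded for $t<0$ and satisfies $h(t)=\mathcal Nh(t)$ for $t\ge0$. Thus each argument of $g_i$ is a fixed linear combination of function values.

The scheme is *explicit* if $K^-(t,t)K^+(t,t)=0$ for all $t$. Each $h(t)$ is then computed by a forward or a backward sweep. The case $K^-=K^+=K$ gives the stationary multistep and multistage methods $x^t=\sum_jK(t,j)G(x^j)$.

Let $(Sh)(t)=h(t+p)$. To construct cycles we use the following condition.

**(R)** Either $K^-=K^+$, or for every periodic scalar sequence $h$ and each choice of sign there is a linear combination $h'$ of the shifts $S^kh$ such that $K^\pm h=K^\pm K^\mp K^\pm h'$.

USSOR is an explicit scheme of period 2. Write $h(2k)=u^k$ and $h(2k-1)=v^k$. Let $x,y$ be the bounded solution of $y^k=ax^k+\sigma u^k$, $x^{k}=by^{k-1}+\omega v^{k}$, that is, of

$$x^k=cx^{k-1}+\omega v^k+b\sigma u^{k-1},\qquad y^k=cy^{k-1}+\sigma u^k+a\omega v^k.\tag{4}$$

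Put $K^-h(t)=y^{\lfloor t/2\rfloor}$ and $K^+h(t)=x^{\lceil t/2\rceil}$. Runs then give exactly the orbits of (1)–(2). To start at $x^0$, take $h(t)=x^0$ for $t<0$.

By (4), the input $K^-h$ produces the $x$-sequence $\tilde x^k=c\tilde x^{k-1}+\tau y^{k-1}$. The input $K^+h$ produces the $y$-sequence $\tilde y^k=c\tilde y^{k-1}+\tau x^k$. Therefore (R) holds with $h'=\tau^{-2}S^{-1}(S-c)^2h$.

We now define the threshold. Let $D$ be a bounded pseudometric on $\mathbb Z$, with supremum $\|D\|$. A real sequence $h$ is *$D$-Lipschitz* if $|h(s)-h(t)|\le D(s,t)$. Such a function given on a subset extends to $\mathbb Z$ by McShane's formula $\inf_s[h(s)+D(s,t)]$, see [7]. Set

$$TD(s,t)=\max_\pm\ \sup\{|K^\pm h(s)-K^\pm h(t)|:\ h\text{ is }D\text{-Lipschitz}\}.$$

The supremum is the Kantorovich transport distance between two rows of $K^\pm$. The function $TD$ is again a bounded pseudometric, and $T$ is monotone and positively homogeneous.

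Let $\delta$ be the discrete metric. Since $D\le\|D\|\delta$, the numbers $\|T^m\delta\|$ are submultiplicative. Define

$$\Gamma=\lim_{m\to\infty}\|T^m\delta\|^{1/m}=\inf_m\|T^m\delta\|^{1/m}.$$

Applying $(K^+)^m$ to the unit step shows that $\|T^m\delta\|\ge1$, so $\Gamma\ge1$. Monotonicity gives

$$D\ne0,\ TD\ge rD\ \Rightarrow\ \Gamma\ge r;\qquad\quad D\ge\delta,\ TD\le rD\ \Rightarrow\ \Gamma\le r.\tag{5}$$

**Theorem 2.** *Let a scheme and $\nu\in(0,1)$ be given.*

*(a) If the scheme is explicit and $\nu\Gamma<1$, there are $C$ and $q<1$, depending only on the scheme and $\nu$, such that every run for every $\nu$-admissible $G$ satisfies*

$$\|h(t)-x^*\|\le Cq^t\sup_{s<0}\|h(s)-x^*\|,\qquad t\ge0 .$$

*(b) If (R) holds and $\nu\Gamma>1$, there is a $\nu$-admissible $C^\infty$ mapping $G$ on some $\mathbb R^n$, with nonnegative partial derivatives, that has a nonconstant periodic run.*

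The proof uses two lemmas.

**Lemma 1.** *Let $e:\mathbb Z\to[0,\infty]$ be finite somewhere, and let $D,D'$ be bounded pseudometrics with $D(s,t)\le D'(s,t)+e(s)+e(t)$. Then*

$$TD(s,t)\le TD'(s,t)+e'(s)+e'(t),\qquad e'(t)=\max_\pm\sum_{j\le t}|K^\pm(t,j)|e(j).$$

*Proof.* If $h$ is $D$-Lipschitz, then $\tilde h(t)=\inf_s[h(s)+e(s)+D'(s,t)]$ is $D'$-Lipschitz and $|h-\tilde h|\le e$. Apply $K^\pm$. □

If, for $t\le t_0$, the function $e$ is constant or a multiple of $\theta^t$, then $e'\le\ell e$ for $t\le t_0$.

Call $D$ *periodic* if $D(s+p,t+p)=D(s,t)$ and $D(t,t+P)=0$ for all $s,t$ and some positive multiple $P$ of $p$. The operator $T$ preserves both properties.

**Lemma 2.** *If $1<r<\Gamma$, there is a periodic pseudometric $D\neq0$ with $TD\ge rD$.*

*Proof.* We first show that the growth of $T^m\delta$ is visible on a period of length $O(m)$. Let $\ell_1=\max_{t,\pm}\sum_j|K^\pm(t,j)|(t-j)$. Comparing $K^\pm h(t)$ with $h(t)$ gives

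$$\|TD\|\le\|D\|+2\ell_1\sup_tD(t-1,t).$$

Given $m$, choose a multiple $P=O(m)$ of $p$ with $P\geq 2$ and $\ell^m\theta^{P-1}\le1$. Let $\delta_P(s,t)$ be $0$ if $s\equiv t\pmod P$, and $1$ otherwise. Lemma 1 applies to $\delta,\delta_P$ with $e(t)=\theta^{t-t_0+P}$ for $t\le t_0$ and $e(t)=\infty$ for $t>t_0$. Iterating it gives

$$T^k\delta(t_0-1,t_0)\le\|T^k\delta_P\|+2\qquad(k\le m).$$

Since $t_0$ is arbitrary,

$$\Gamma^m\le\|T^m\delta\|\le1+2\ell_1\sum_{k<m}\big(\|T^k\delta_P\|+2\big).\tag{6}$$

Fix $r_1\in(r,\Gamma)$ and put $W=\max_{0\le k\le m}r_1^{-k}T^k\delta_P$. This is a periodic pseudometric. By monotonicity and (6),

$$TW\ge r_1(W-1),\qquad\|W\|\ge\text{const}\cdot m^{-1}(\Gamma/r_1)^m.\tag{7}$$

We remove the additive error in (7) by finding a gap between the scales of $W$. Fix $A>2$ with $(3r_1+2\ell)/(A-2)\le r_1-r$. Let $\sim_j$ be the equivalence relation on $\mathbb Z/P$ generated by the pairs with $W(s,t)\le(AP)^j$. These relations are invariant under the shift by $p$, and become coarser as $j$ grows.

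The shift has at most $p$ orbits on the set of classes. At each strict coarsening, either the number of these orbits drops, or the stabilizer of the class of one of $1,\dots,p$ at least doubles. Hence $\sim_j$ equals $\sim_{j+1}$ for some $0\le j\le p(1+\log_2P)$.

Put $\eta=(AP)^j$. Every class has $W$-diameter at most $P\eta$, while points in different classes are more than $AP\eta$ apart. Since $P\eta=\exp O(\log^2m)$, (7) shows that there are at least two classes when $m$ is large.

Let $D(s,t)$ be the Hausdorff distance, with respect to $W$, between the classes of $s$ and $t$. Then $D$ is periodic and $|D-W|\le2P\eta$. Lemma 1 and (7) give

$$TD\ge r_1D-(3r_1+2\ell)P\eta .$$

On equivalent pairs $D=0$. On all other pairs $D\ge(A-2)P\eta$. Thus $D\ne0$ and $TD\ge rD$. □

*Proof of Theorem 2(a).* Translate so that $x^*=0$. Then $\|\mathcal Nh(t)\|\le\ell\sup_{s\le t}\|h(s)\|$.

Suppose first that $h$ is bounded and $h=\lambda\mathcal Nh+f$ on $\mathbb Z$, where $0\le\lambda\le1$. Let $\|f(t)\|\le e(t)$, with $e$ constant or a multiple of $\theta^t$. Put $D(s,t)=\|h(s)-h(t)\|$. Every component of $h$ is $D$-Lipschitz, so

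$$D(s,t)\le\nu TD(s,t)+e(s)+e(t).$$

Starting from $D\le\|D\|\delta$ and using Lemma 1 repeatedly, we obtain for every $m$

$$D(s,t)\le\nu^m\|T^m\delta\|\,\|D\|+m\ell^m\big(e(s)+e(t)\big).\tag{8}$$

Fix $m$ with $\nu^m\|T^m\delta\|\le\frac12$. Then $\|D\|\le4m\ell^m\sup\|f\|$.

Now fix the values $h(t)$ for $t<0$, and let $R$ be the supremum of their norms. Call $\lambda$ *good* if the solution of $h(t)=\lambda\mathcal Nh(t)+f(t)$, $t\ge0$, is bounded for every bounded $f$. This solution exists and is unique because the scheme is explicit. For $t<0$ the residual $h-\lambda\mathcal Nh$ is at most $(1+\ell)R$ in norm. So for good $\lambda$,

$$\sup_t\|h(t)\|\le R+\|D\|\le C_1\big(R+\sup_{t\ge0}\|f(t)\|\big),$$

where $C_1$ depends only on the scheme and $\nu$.

Clearly $0$ is good. Let $\lambda$ be good, let $\lambda<\lambda'\le\min\{1,\lambda+1/(2C_1\ell)\}$, and let $h$ be the solution for $\lambda'$. Up to time $N$ it agrees with the solution for $\lambda$ whose forcing is $f+(\lambda'-\lambda)\mathcal Nh$, cut off after time $N$. Hence $M_N=\sup_{t\le N}\|h(t)\|$ satisfies

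$$M_N\le C_1(R+\sup\|f\|)+M_N/2 .$$

So $\lambda'$ is good. After finitely many steps we find that $1$ is good.

Every run is therefore bounded by $C_1R$. Apply (8) with $km$ in place of $m$ and $e(t)=(1+\ell)R\theta^t$. For $s\ge t\ge0$ this gives

$$\|h(s)-h(t)\|\le C_2R\,(2^{-k}+km\ell^{km}\theta^t).$$

Take $k=\lfloor\varepsilon t\rfloor$, where $\varepsilon>0$ satisfies $\ell^{\varepsilon m}\theta<1$. The run converges geometrically, and its limit is a fixed point of $G$. □

*Proof of Theorem 2(b).* Choose $\nu'<\nu$ and $r<\Gamma$ with $\lambda:=\nu'r>1$, and take $D$ from Lemma 2. All $D$-Lipschitz sequences are periodic, and modulo constants they form a compact set. Hence there is a finite set $H=-H$ of them such that

$$\max_{h\in H,\,\pm}|K^\pm h(s)-K^\pm h(t)|\ge rD(s,t)\quad\text{for all }s,t.\tag{9}$$

We prescribe a periodic sequence $h_i$ for each unknown. The unknowns are grouped into blocks of consecutive indices. Each block carries a set of sequences closed under change of sign, and *reads* some other blocks. It sees blocks with lower indices through $K^-$, and blocks with higher indices through $K^+$. If $J_i$ is the set of indices read by $i$, we want

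$$|h_i(s)-h_i(t)|\le\nu'\max_{j\in J_i}|z_j^{s,i}-z_j^{t,i}|.\tag{10}$$

If $K^-=K^+$, take two blocks that carry $H$ and read each other. Then (10) follows from (9).

Otherwise, let $H'=-H'$ be a finite set consisting of the sequences $h'$ from (R), for all $h\in H$ and both signs. Since $D$ is shift invariant, there is $\kappa>0$ such that all members of $\kappa H'$ are $D$-Lipschitz. Arrange blocks in the order

$$B_1,\ B_2,\ L_0^-,\dots,L_{N-1}^-,\ M,\ L_{N-1}^+,\dots,L_0^+,\ B_3,\ B_4 .$$

- The blocks $L_k^\pm$ carry $\lambda^kH$, and $M$ carries $\kappa\lambda^NH'$. For $k\ge1$, each of $L_k^\pm$ reads both $L_{k-1}^\pm$. The block $M$ reads both $L_{N-1}^\pm$. For these blocks (10) follows from (9).
- The blocks $B_2,B_3$ read $M$, the block $B_1$ reads $B_3$, and $B_4$ reads $B_2$. Each carries $\nu'$ times the sequences it sees, so (10) holds.
- The blocks $L_0^\pm$ read $B_1$ and $B_4$. They see $\nu'^2\kappa\lambda^NK^\pm K^\mp K^\pm H'$, which contains $\nu'^2\kappa\lambda^NK^\pm H$. By (9), condition (10) holds once $\nu'^2\kappa\lambda^N\ge1$.

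Now define

$$g_i(z)=\min_t\Big\{h_i(t)+\nu\big[\max_{j\in J_i}(z_j-z_j^{t,i})-\varepsilon\big]_+\Big\}.$$

This function is nondecreasing, $\nu$-Lipschitz and independent of $z_i$. Because the blocks are closed under change of sign, the absolute value on the right of (10) may be omitted. Since $\nu'<\nu$, for small $\varepsilon>0$ the function $g_i$ equals $h_i(t)$ on the $\varepsilon$-ball around each $z^{t,i}$. Mollification on a smaller scale makes it smooth and preserves these properties and the values at the centres. Thus $h=\mathcal Nh$, and $h$ is nonconstant by (9). □

When $K^-=K^+$, the proof of (a) works for every $\nu$-contraction of every Banach space, with functionals of norm one in place of components. So $1/\Gamma$ is the exact threshold in that setting too.

**Corollary 1.** *Let $|c|<1$, and let $\Gamma=\Gamma(\sigma,\omega)$ belong to the scheme (4).*

*(a) If $\nu\Gamma<1$, then (1)–(2) satisfies $\|x^k-x^*\|\le Cq^k\|x^0-x^*\|$ for all $F\in\mathcal D(\nu)$. Here $C$ and $q<1$ depend only on $\sigma,\omega,\nu$.*

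*(b) If $\nu\Gamma>1$, there is a smooth $F\in\mathcal D(\nu)$ on which USSOR and USSOR–Newton have a periodic orbit other than $x^*$. Its Jacobian is everywhere an M-matrix with unit diagonal.*

*Proof.* Apply Theorem 2, taking $F(x)=x-G(x)$ in (b). □

The number $\Gamma$ can be enclosed as closely as desired by finite computations. For periodic $D$, evaluating $TD$ requires finitely many linear programs. Lemma 2 and (5), together with $\Gamma\ge1$, give lower bounds tending to $\Gamma$. The $m$-th root of the right side of (6) is an upper bound, and it tends to $\Gamma$ because $\delta_P\le\delta$.

## 4. Convergence area

A scheme with $p=1$ and $K^\pm(t,j)=\kappa_{t-j}$ will be called the *kernel* $\kappa$. For kernels we write invariant pseudometrics as functions of $m=|s-t|$. Adding Lipschitz sequences shows that in this case $T(d+d')\ge Td+Td'$. Also,

$$T\delta(m)=\tfrac12\sum_j|\kappa_j-\kappa_{j-m}|.\tag{11}$$

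**Lemma 3.** *If some partial sum $s_j=\kappa_0+\dots+\kappa_j$ of a kernel lies outside $[0,1]$, then $\Gamma>1$.*

*Proof.* Let $\eta>0$ be the distance of this partial sum from $[0,1]$. Then $\sum|\kappa_j|\ge1+2\eta$. By (11), there is $m_0$ such that $T\delta(m)\ge1+\eta$ for $m\ge m_0$.

Let $d_\varphi(m)=|e^{im\varphi}-1|/\varphi\le\min(m,2/\varphi)$. Testing with sinusoids gives

$$Td_\varphi\ge\Big|\sum_j\kappa_je^{ij\varphi}\Big|\,d_\varphi\ge(1-C\varphi^2)d_\varphi\ge d_\varphi-2C\varphi .$$

Next fix $m\geq1$, and put $s_j=0$ for $j<0$. We have

$$Kh(m)-Kh(0)=\sum_j(s_j-s_{j-m})\big(h(m-j)-h(m-j-1)\big).$$

Along each residue class modulo $m$, the sequence $s_j$ goes from $0$ to $1$. Along one class it leaves $[0,1]$ by $\eta$. Hence some $h$ with increments $\pm1$ makes this sum at least $m+2\eta$.

On any fixed finite window, $(1-\varepsilon)h$ is $d_\varphi$-Lipschitz for small $\varphi$. Its Lipschitz extension has increments at most $1$, so the terms outside a large window are uniformly small. Therefore $\liminf_{\varphi\to0}Td_\varphi(m)\ge m+2\eta$.

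Put $d=d_\varphi+\eta\delta$ with $\varphi$ small. Then $Td\ge d+\eta/2$ for $1\le m<m_0$, and $Td\ge d+\eta^2/2$ for $m\ge m_0$. Since $d$ is bounded, (5) gives $\Gamma>1$. □

This lemma also has a consequence for time stepping. Spijker [13] proved that unconditional contractivity in general norms restricts a method to order one. For linear multistep methods, even the absence of cycles imposes this restriction.

**Corollary 2.** *Let $\sum A_jx^{t-j}=-\Delta t\sum B_jF(x^{t-j})$ be a linear multistep method of order at least two for $\dot x=-F(x)$. Let $\Delta t>2$, and suppose that $\sum(A_j+\Delta tB_j)z^j$ has no zero in $|z|\le1$. Then, for some $\nu<1$, the method has a nonconstant periodic solution for some smooth $F\in\mathcal D(\nu)$ with $\partial_if_i=1$.*

*Proof.* Write $A(z),B(z)$ for the two coefficient polynomials, and put $F(x)=x-G(x)$. Periodic runs of the kernel with generating function $\Delta tB/(A+\Delta tB)$ give periodic solutions $x=Kh$ of the method. At $z=e^{-s}$ this generating function equals $\Delta t/(\Delta t+s)+O(s^3)$. Consequently

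$$\sum_jj(1-s_j)=\tfrac12\sum_jj(j-1)\kappa_j=\frac1{\Delta t^2}-\frac1{2\Delta t}<0 .$$

So some $s_j$ exceeds $1$. Apply Lemma 3 and Theorem 2(b). □

We return to USSOR and determine when the local condition of Theorem 1 is also the global one.

**Theorem 3.** *Let $|c|<1$. Then $\Gamma\ge\Lambda$. Equality holds if and only if $c\le0$ or $0<\sigma,\omega\le1$.*

*Proof.* Restrict $T$ to pseudometrics that depend only on $\lfloor s/2\rfloor$ and $\lfloor t/2\rfloor$, and keep only $K^-$. By (4), this shows that $\Gamma$ is at least the constant of the kernel

$$\kappa_0=\sigma,\qquad\kappa_j=a\tau c^{j-1}\quad(j\ge1).$$

Using $\lceil t/2\rceil$ and $K^+$ gives the same statement with $\omega,b$ in place of $\sigma,a$.

Apply (5) to these kernels with $d(m)=1-(-1)^m$, testing with $h(t)=(-1)^t$. This gives the lower bounds $|\sum(-1)^j\kappa_j|$, which are $|\sigma-a\omega|/(1+c)$ and $|\omega-b\sigma|/(1+c)$. Hence $\Gamma\ge\Lambda$.

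The absolute row sums of $K^\pm$ give

$$\Gamma\le\|T\delta\|\le\Lambda_1:=\frac{\max\{|\omega|+|b\sigma|,\ |\sigma|+|a\omega|\}}{1-|c|}.$$

If $0<\sigma,\omega\le1$, then $\Lambda_1=1$. If $c\le0$, then $\Lambda_1\le\Lambda$ by (3). This proves equality in both cases.

Now let $c>0$ and, say, $\sigma\notin[0,1]$. Lemma 3 gives $\Gamma>1$. Since $\sigma$ and $a$ have opposite signs, (11) gives, for all $m\geq1$,

$$T\delta(m)=|\sigma|+|a|(1-c^m)\ge|\sigma|+|a|\tau>|\sigma|+\frac{|a|\tau}{1+c}=\frac{|\sigma-a\omega|}{1+c}.$$

By (5), $\Gamma$ exceeds the last number. If $\omega\notin[0,1]$, the same argument gives $\Gamma>|\omega-b\sigma|/(1+c)$. If $\omega\in[0,1]$, the second kernel is nonnegative, so this number is at most $1$. In both cases $\Gamma>\Lambda$. □

Thus, outside the equality cases, every $\nu\in(1/\Gamma,1/\Lambda)$ admits a system on which the method cycles, although it converges for every linearization of that system.

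For two overrelaxed sweeps put $\alpha=\sigma-1$ and $\beta=\omega-1$, so that $c=\alpha\beta$. For $r>\omega$ define

$$\Delta_1=\frac{\beta r-c\omega}{r-\omega},\qquad\Delta_{j+1}=\frac{c^j(\beta r+\tau\omega)}{r-1-\beta c^j}\quad(j\ge1),$$

$$\Psi=r-2\alpha\omega-\tau\sum_{j\ge0}c^j\Delta_{j+1}.\tag{12}$$

**Theorem 4.** *Let $1<\sigma\le\omega$ and $c<1$. Then $\Psi$ has exactly one zero $r>\omega$. If $\Delta_1\ge1+\Delta_2$ at this zero, then $\Gamma=r$.*

*Proof.* Since $\alpha<1$, each $\Delta_j$ is positive and decreasing in $r$, and $\Delta_1\to\infty$ as $r\downarrow\omega$. So $\Psi$ increases from $-\infty$ to $\infty$.

At its zero put $X_0=0$, $X_m=\Delta_1+\dots+\Delta_m$, $\mu_j=\tau c^{j-1}$ and $M=\sum_{j\ge1}\mu_jX_j$. The equation $\Psi=0$ says that

$$r=2\alpha\omega+\tau M.\tag{13}$$

The sequence $X$ is increasing, concave and bounded, with $X_1\ge1$. For $i,j\ge1$,

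$$X_{i+j}-X_i\le X_{j+1}-X_1\le X_j-1.\tag{14}$$

Write $e^k=v^k-u^k$. Summing (4), with $\beta\sigma=\beta\tau+c\omega$ and $\sigma=\tau+\alpha\omega$, gives

$$x^k=\omega v^k-\beta\sum_{j\ge1}\mu_ju^{k-j}+\omega\sum_{j\ge1}c^je^{k-j},\qquad y^k=\sum_{j\ge0}c^j(\tau u^{k-j}-\alpha\omega e^{k-j}).$$

Therefore, for $m\ge1$,

$$\begin{aligned}x^m-x^0={}&\beta\sum_{j=1}^m\mu_j(v^m-u^{m-j})+\omega c^m(v^m-u^0)+\omega\sum_{j=1}^{m-1}c^je^{m-j}\\&+(1-c^m)\Big[(v^m-v^0)+\beta\sum_{j\ge1}\mu_j(u^{-j}-v^0)-\omega\sum_{j\ge1}c^je^{-j}\Big],\end{aligned}\tag{15}$$

$$y^0-y^{-1}=\tau\sum_{j\ge1}\mu_j(u^0-u^{-j})-\alpha\omega e^0+\alpha\omega\sum_{j\ge1}\mu_je^{-j}.\tag{16}$$

*Upper bound.* Put $Y_m=\min(m,X_m)$ and

$$\hat D(s,t)=\max\{X_{|\lceil s/2\rceil-\lceil t/2\rceil|},\ Y_{|\lfloor s/2\rfloor-\lfloor t/2\rfloor|}\}.$$

This is a bounded pseudometric with $\hat D\ge\delta$. For a $\hat D$-Lipschitz sequence, $|e^k|\le1$. Moreover, for $l>k$, each of $|u^l-u^k|$, $|v^l-v^k|$, $|v^l-u^k|$ is at most $X_{l-k}$. By (15), $|x^m-x^0|\le V_m$, where

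$$V_m=\beta\sum_{j=1}^m\mu_jX_j+(1+\beta c^m)X_m+\omega\frac{c-c^m}\tau+(1-c^m)\Big(\beta M+\frac{c\omega}\tau\Big).$$

Using (13), we find

$$V_1=\omega\Delta_1+\beta r-c\omega=r\Delta_1,$$

$$V_{j+1}-V_j=(1+\beta c^j)\Delta_{j+1}+c^j(\beta r+\tau\omega)=r\Delta_{j+1}.$$

So $V_m=rX_m$.

By (16) and (13), $|y^0-y^{-1}|\le r$, and hence $|y^m-y^0|\le rm$. The formula for $y^k$ also gives

$$|y^m-y^0|\le X_m+2\alpha\omega(1-c^m)/\tau .$$

This is at most $rX_m$ provided that $(r-1)\Delta_{j+1}\ge2\alpha\omega c^j$ for all $j\ge0$. To check this, note that $r\ge2\alpha\omega+\tau$ by (13). Since $c\ge\alpha^2$,

$$\beta r+\tau\omega\ge(1+c)\omega\ge\max(1,2\alpha\omega).$$

This settles $j\ge1$. For $j=0$ we have $(r-1)\Delta_1\ge(r-1)(1+\Delta_2)\ge r-1+c\ge2\alpha\omega$. Thus $T\hat D\le r\hat D$, and $\Gamma\le r$ by (5).

*Lower bound.* Let $D(s,t)=\max\{X_{|\lceil s/2\rceil-\lceil t/2\rceil|},\delta(s,t)\}$. For $m\ge1$ take

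$$u^0=v^0=0,\qquad u^m=v^m=X_m,\qquad u^{-j}=X_j,\quad v^{-j}=X_j-1\quad(j\ge1),$$

$$u^{m-j}=X_m-X_j,\qquad v^{m-j}=X_m-X_j+1\qquad(1\le j<m).$$

By (14), the values with index $k$ lie in $[0,X_{|k|}]$. This proves the $D$-Lipschitz condition when the two indices have opposite signs or one is zero. For indices of the same sign it follows from (14) and the definitions. Every term of (15) attains its bound, so $x^m-x^0=rX_m$.

In the same way, the values $u^0=0$, $v^0=-1$, $u^{-j}=-X_j$, $v^{-j}=1-X_j$ are $D$-Lipschitz. By (16) they give $y^0-y^{-1}=r$. Hence $TD\ge rD$, and $\Gamma\ge r$. □

For fixed $\omega>1$ and $\sigma\downarrow1$, both $r$ and $\Delta_1$ tend to $2\omega-1$, while $\Delta_2\to0$. The hypothesis of Theorem 4 therefore holds on a one-sided neighbourhood of the whole ray $\sigma=1$, $\omega>1$.

**Theorem 5.** *For every $\nu\in(0,1)$, the boundary of $\mathcal G(\nu)$ contains an analytic arc that lies on no algebraic curve. In particular, $\mathcal G(\nu)$ is not semialgebraic.*

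*Proof.* Fix $r=1/\nu$ and $\rho=r-1$. Regard (12) as a function of $c$ and $\beta$, with $\omega=1+\beta$ and $\tau=1-c$:

$$\Psi=r-\frac{2c\omega}\beta-\tau\frac{\beta r-c\omega}{\rho-\beta}-\tau(\beta r+\tau\omega)Q,\qquad Q=\sum_{j\ge1}\frac{c^{2j}}{\rho-\beta c^j}.$$

It is analytic for $|c|<1$ and $0<|\beta|<\rho$.

We first follow its zero set for $c=-\gamma$, where $0\le\gamma<1$ and $0<\beta<\rho$. Here $Q>0$, and

$$\partial_\beta\frac{\beta r-c\omega}{\rho-\beta}=\frac{r(\rho+\gamma)}{(\rho-\beta)^2},\qquad\partial_\beta Q\ge\sum_{j\ge1}\frac{c^{3j}}{\rho^2}=-\frac{\gamma^3}{(1+\gamma^3)\rho^2}.$$

Since $\beta r+\tau\omega<r(\rho+\tau)$ and $\tau\gamma^3/(1+\gamma^3)\le\gamma$, we get

$$\partial_\beta\big[(\beta r+\tau\omega)Q\big]\ge-r(\rho+\gamma)/\rho^2 .$$

The term $-2c\omega/\beta$ is nonincreasing in $\beta$. Hence $\partial_\beta\Psi<0$.

Also $\Psi>0$ near $\beta=0$, and $\Psi\to-\infty$ as $\beta\to\rho$. So there is a unique zero $\beta(c)$. It is analytic on $(-1,0]$, extends analytically across $0$, and satisfies $\beta(0)=\rho/2$. As $c\downarrow-1$ we have $Q\ge\sum\gamma^{2j}/(2\rho)\to\infty$, which forces $\beta(c)\to0$.

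For small $c>0$, Theorem 4 applies near the points

$$(\sigma,\omega)=\big(1+c/\beta(c),\ 1+\beta(c)\big).$$

The function $\Psi$ changes sign across this arc. Thus $\nu\Gamma<1$ on one side and $\nu\Gamma>1$ on the other. By Corollary 1, the arc belongs to the boundary of $\mathcal G(\nu)$.

Suppose that it lies on an algebraic curve. Then $\beta(c)$ is an algebraic function. By $\Psi=0$, so is $Q(c)=Q(c,\beta(c))$. Both extend holomorphically to a small disc around $-1$, slit along the ray to the left of $-1$. If the disc is small enough, $w=\beta/\rho$ satisfies $0<|w|<\frac12$ there.

On the part of this disc where $|c|<1$, the identity theorem gives

$$Q(c)=\frac1\rho\sum_{k\ge2}w(c)^{k-2}\frac{c^k}{1-c^k}.$$

Let $\zeta$ be a root of unity in the slit disc, of order $N$. By dominated convergence,

$$\lim_{s\uparrow1}(1-s)Q(s\zeta)=\frac1\rho\sum_{N\mid k}\frac{w(\zeta)^{k-2}}k=-\frac{\log(1-w(\zeta)^N)}{\rho Nw(\zeta)^2}\ne0 .$$

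This contradicts the holomorphy of $Q$ at $\zeta$. The last assertion follows because the boundary of a plane semialgebraic set lies on an algebraic curve. □

Consequently, no finite formula built from rational functions, absolute values, maxima and minima, such as the conditions in [3], describes $\mathcal G(\nu)$ exactly.

## 5. Numerical example

The table compares three bounds on the dominance ratio $\nu$. For the listed pairs, $1/\Lambda_1$ is the bound given by the product condition $\delta^*<1$ of [3, Theorem 3], with $\gamma=0$ and the worst choice of $l_i+u_i\le\nu$. The exact global threshold $1/\Gamma$ is computed from (12), and the hypothesis of Theorem 4 holds in each row. The last column is the local bound of Theorem 1.

| $\sigma$ | $\omega$ | $1/\Lambda_1$ | $1/\Gamma$ | $1/\Lambda$ |
|---|---|---|---|---|
| 1.10 | 1.50 | 0.463 | 0.495 | 0.512 |
| 1.25 | 1.75 | 0.302 | 0.392 | 0.442 |
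| 1.25 | 2.00 | 0.231 | 0.333 | 0.385 |

For instance, with $(\sigma,\omega)=(1.25,1.75)$ the method (1)–(2) converges globally on all of $\mathcal D(0.39)$. On $\mathcal D(0.40)$ it still converges locally for every system, but it cycles for some of them.
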